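\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\W}{\mathcal W}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\RR}{\mathcal R}
\newcommand{\eps}{\epsilon}

\title{\bf Many-Gap Random Matrix Models:\\[.3cm]
One-Cut Fluctuations at Almost Every Filling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In a matrix model with a gap, such as the Gaussian Penner model, the smoothed
correlators depend on the parity of $N$ and differ from the one-cut answer.
We study circular $\beta$-ensembles of $N$ eigenvalues whose weight consists
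of $g$ identical cells, with $N$ proportional to $g$. The weight of a cell is
fixed but arbitrary: it may have Penner walls, true gaps or atoms. For every
$\beta>0$, for Lebesgue-almost every admissible filling $\theta$, and for
$N=\theta g+O(1)$, we prove that the traces $\tr U^n$ become independent
Gaussians with exactly the variances $2n/\beta$ of the gapless ensemble. This
includes the lattice log-gas at arbitrarily low temperature. We also prove
that at each $\beta$ these fluctuations can freeze at only finitely many
fillings in any compact admissible range, all of them rational. The mechanism
is the tunneling of an arbitrarily small fraction of an eigenvalue.
Exceptional fillings exist, and we do not determine all of them.
\end{abstract}

\section{Introduction}

When the eigenvalues of a matrix model fill one interval, or the whole unit
circle, their smoothed correlators are universal \cite{BZ,J88,J98}. This is
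the basis of Beenakker's formula for mesoscopic fluctuations \cite{Be}. Gaps
change the picture. Br\'ezin and Deo \cite{BD} found a term $(-1)^N$ in the
two-point function of the symmetric double well, and Deo \cite{D} found it
for the Gaussian Penner model, whose wells are separated by an infinite
logarithmic wall. Bonnet, David and Eynard \cite{BDE} explained such terms by
the tunneling of whole eigenvalues. Their description was proved for all
$\beta$ by Shcherbina \cite{Sh} and by Borot and Guionnet \cite{BG}, for
regular analytic potentials with a fixed number of gaps. Ref.~\cite{D} closes
with the question of whether the one-cut formula may be used at all for a
gapped mesoscopic system.

We take up this question when the number $g$ of walls or gaps is proportional
to $N$. The weight then varies on the scale of the level spacing, and loop
equations, which differentiate the weight, lose their force. The simplest
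example is the gas $\prod|z_i-z_j|^\beta$ on the $g$-th roots of unity. The
theory of discrete $\beta$-ensembles \cite{BGG,BGG2} does not cover it: that
theory uses a Gamma-function interaction on shifted lattices, which reduces
to the log-gas on a fixed lattice only at $\beta=2$.

There is also a physical reason to doubt the one-cut formula. A periodic
potential is predicted to pin a commensurate log-gas at large $\beta$
\cite{Sc,NS}, and the ground states of repulsive lattice gases are ordered at
every density \cite{Hu,BB}. For the related inverse-square discrete Gaussian
chain, which corresponds to integer filling, Fr\"ohlich and Zegarlinski
\cite{FZ} proved localization at low temperature. Garban \cite{Ga} proved a
Gaussian limit at high temperature.

We show that pinning is exceptional at every temperature. For any fixed
periodic weight on the circle and any $\beta>0$, the one-cut formula holds
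for trigonometric polynomials at almost every filling (Theorem~\ref{main}).
The variance is asymptotically at least the one-cut value at every irrational
filling, and nearly so at every rational filling of large denominator in a
compact range (Theorem~\ref{nopin}). The weight need not be small or smooth.

The idea is to cut out $m$ cells containing $k$ eigenvalues and paste them in
elsewhere. This transports a charge $k-mN/g$, which can be very small. An
average over such moves gives the sharp lower bound on the variance, even in
a slowly growing external field. So the correction to the Gaussian
log-Laplace transform is almost convex. In a large field this correction is
bounded by a second difference of the free energy in the filling, and second
differences average to zero. The two facts together force the correction to
vanish.

Several ingredients have precedents. Fractionally charged defects and the
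splicing of a configuration with its translates appear in \cite{Hu,AL}, and
the roughness of surfaces with irrational slope is a theme of \cite{She}. The
variance inequality is that of Hammersley, Chapman and Robbins \cite{CR}.
Averaging over the position of a charge to obtain a finite second moment is
familiar from multiplicative chaos \cite{K}. Our rigidity estimate follows
the idea of the discrepancy theorems of Blatt and Totik \cite{Bl,To}. Almost
additivity of Coulomb gas free energies, and its use for fluctuations, are
developed in \cite{AS,Se}. We prove the versions that we need.

Section 2 defines the model and states the results. Section 3 computes a
variance exactly at $\beta=2$ and exhibits exceptional fillings. Sections 4
and 5 treat rigidity and the free energy. Sections 6 and 7 construct the
fractional charges. Section 8 proves the theorems, and Section 9 lists what
remains open.

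\section{The Model, Notation and Results}

Let $w$ be a nonzero $1$-periodic Borel measure on $\mathbb R$ with
$w([0,1))<\infty$. Let $\theta_*\in\{1,2,\dots,\infty\}$ be the number of
points of its support in $[0,1)$. For $\beta>0$ we place $N$ eigenvalues on
the circle $\mathbb R/g\mathbb Z$, with law proportional to
\begin{equation}\label{model}
\prod_{i<j}|z_i-z_j|^\beta\prod_{i=1}^N w(dx_i),\qquad z_i=e^{2\pi i x_i/g}.
\end{equation}
We write $U=\operatorname{diag}(z_i)$. The integers are called \emph{sites}
and the intervals between consecutive sites \emph{cells}. The admissible
\emph{fillings} are the numbers in $(0,\theta_*)$. There are three basic
examples.

(1). The Penner model with $g$ walls has $w(dx)=|2\sin\pi x|^{2\alpha}dx$
with $\alpha>0$, that is, weight $|\det(1-U^g)|^{2\alpha}$.

(2). If $w$ vanishes on part of each cell, the spectrum has $g$ true gaps.

(3). The lattice log-gas has $w=\sum_{c\in\mathbb Z}\delta_c$ and
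$\theta_*=1$.

For a nonzero real trigonometric polynomial
$\phi(u)=\sum_{n\ne0}\phi_ne^{2\pi inu}$ put
\[
F=\sum_{i=1}^N\phi(x_i/g),\qquad
\sigma^2=\frac4\beta\sum_{n\ge1}n|\phi_n|^2 .
\]
Thus $\sigma^2$ is the limiting variance of $F$ when $w$ is Lebesgue measure
\cite{J88}. It is the circular form of the one-cut formula.

\begin{theorem}\label{main}
For every $w$ and every $\beta>0$, the following holds for Lebesgue-almost
every $\theta\in(0,\theta_*)$. If $g\to\infty$ and $N=\theta g+O(1)$, then for
every trigonometric polynomial $\phi$ as above,
\begin{equation}\label{clt}
\log\E\,e^{F}\longrightarrow\sigma^2/2 .
\end{equation}
In particular $\tr U,\tr U^2,\dots$ converge jointly, with all moments, to
independent centered complex Gaussians with $\E|\tr U^n|^2\to2n/\beta$.
\end{theorem}

Taking $N=\lfloor\theta g\rfloor$ shows that, in any compact range of
fillings, (\ref{clt}) is accurate for all but $o(g)$ values of $N$. The proof
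also gives (\ref{clt}) at every Diophantine $\theta$ at which the free energy
of Section 5 is differentiable.

\begin{theorem}\label{nopin}
Fix $w$, $\beta$, $\phi$, a compact interval $\Theta\subset(0,\theta_*)$ and
$\delta>0$. There is a finite set of rational numbers such that, for every
$\theta\in\Theta$ outside it,
\[
\liminf\Var F\ge(1-\delta)\sigma^2
\qquad\text{whenever } g\to\infty,\ N/g\to\theta .
\]
In particular $\liminf\Var F\ge\sigma^2$ at every irrational filling.
\end{theorem}

\paragraph{Conventions.}
We fix $\Theta$, enlarge it slightly when needed, and assume
$\rho=N/g\in\Theta$ and $g$ large. Constants $C$ may depend on
$w,\beta,\phi,\Theta$. We write $\|x\|$ for the distance to the nearest
integer. On the circle, $|x-y|$ is the distance from $x$ to $y$. The
\emph{discrepancy} of a signed measure is the supremum of the absolute values
of the masses it gives to arcs.

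Monotone functions are differentiable almost everywhere, so after translating
$w$ we may assume
\begin{equation}\label{origin}
w([-u,u])\le Cu\quad(u>0),\qquad\text{and hence}\qquad
\int_0^1\|x\|^{-1/2}w(dx)<\infty .
\end{equation}
The translation multiplies each trace by a phase $1+O(1/g)$. This affects
neither theorem; for Theorem~\ref{nopin}, note that the traces are $o(g)$ in
$L^2$ by Lemma~\ref{rigid}. We fix an integer $n_*$ with
$\max\Theta<n_*\le\theta_*$, and disjoint closed intervals
$K_1,\dots,K_{n_*}\subset(0,1)$ of positive $w$-measure.

\paragraph{The Coulomb gas.}
Let $d(x)=(g/\pi)|\sin(\pi x/g)|$ and $G=-\log d$. Put
\[
\nu=\sum_i\delta_{x_i}-\rho\,dx,\qquad
\W(\nu)=\frac\beta2\iint_{x\ne y}G(x-y)\,d\nu\,d\nu .
\]
Then $e^{-\W(\nu)}=(2\pi/g)^{\beta N/2}\prod_{i<j}|z_i-z_j|^\beta$. Let $\chi$
be the trigonometric polynomial with coefficients $\chi_n=2|n|\phi_n/\beta$.
It satisfies
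\begin{equation}\label{chi}
\beta\int G(x-y)\chi(y/g)\frac{dy}g=\phi(x/g),\qquad
\int_0^1\chi\phi=\sigma^2 .
\end{equation}
Let $\PP_t$ be the law (\ref{model}) tilted by $e^{tF}$. Throughout,
\[
|t|\le\log^{21}g .
\]
With $\nu_t=\nu-t\chi(x/g)\,dx/g$ we have
$\W(\nu_t)=\W(\nu)-tF+t^2\sigma^2/2$. Hence, if
$Z_{N,g}(t)=\frac1{N!}\int e^{-\W(\nu_t)}\prod w(dx_i)$,
\begin{equation}\label{Psi}
\Psi(t):=\log\E e^{tF}-\frac{t^2\sigma^2}2=\log\frac{Z_{N,g}(t)}{Z_{N,g}(0)},
\qquad \Psi''(t)=\Var_tF-\sigma^2 .
\end{equation}
Rotation by one cell shows that $\E F=0$ for large $g$, so
$\Psi(0)=\Psi'(0)=0$. We abbreviate $Z_{N,g}=Z_{N,g}(0)$.

\section{Exact Solution for the Unitary Model}

Let $\beta=2$, $g\ge2$ and $\theta_*=\infty$. The substitution $y=z^2$ of
\cite{D} becomes $y=z^g$ and gives the classical sieved polynomials
\cite{Si}. Let $Q_M$ be the monic orthogonal polynomials of a single cell,
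wrapped on the unit circle. Monomials whose exponents differ modulo $g$ are
orthogonal. So the monic orthogonal polynomial of degree $Mg+s$, $0\le s<g$,
is $z^sQ_M(z^g)$, and its squared norm $h_{Mg+s}$ does not depend on $s$.

Let $P$ be the orthogonal projection on polynomials of degree less than $N$.
The determinantal variance formula gives
$\E|\tr U|^2=\|(1-P)zP\|_{\rm HS}^2=h_N/h_{N-1}$. Therefore
\begin{equation}
\E|\tr U|^2=
\begin{cases}
1,& g\nmid N,\\
1-|Q_M(0)|^2,& N=Mg .
\end{cases}
\end{equation}
For the Penner weight $|Q_M(0)|=\alpha/(M+\alpha)$. At $g=2$ this is an
odd--even alternation. As $g\to\infty$ the one-cut value $1$ fails at every
integer filling, so the exceptions in both theorems cannot be removed.

\section{Rigidity of the Eigenvalues}

Put $\Pi(z)=\prod(z-z_i)$ and $\Pi_i(z)=\Pi(z)/(z-z_i)$. Let
$\Phi(z)=2\sum_{n\ge1}\phi_nz^n$, whose real part on the unit circle is
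$\phi$. Define the smoothed potential $\bar V=\bar G*\nu$, where
$\bar G=-\frac12\log(1+d^2)$.

\begin{lemma}\label{rigid}
There is an event $\RR$ with $\PP_t(\RR)\ge1-g^{-10}$ on which
\begin{enumerate}
\item[(a)] $|\Pi e^{t\Phi/\beta}|\le g^C$ on the unit disk, and
$|\beta\bar V(x)-t\phi(x/g)|\le C\log g$ for all $x$;
\item[(b)] $\nu_t$ has discrepancy at most $C\log^2g$;
\item[(c)] $\|x_i\|\ge g^{-C}$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every polynomial $P$ of degree less than $n_*g$ satisfies
\begin{equation}\label{sample}
\max_{|z|=1}|P|^\beta\le g^C\int|P(e^{2\pi ix/g})|^\beta w(dx).
\end{equation}
Indeed, choose $y_k\in K_k$ such that the sum of $|P|^\beta$ over the $g$
points $y_k+\mathbb Z$ is at most $w(K_k)^{-1}$ times the integral. Write
$P(z)=\sum_{j<g}z^jP_j(z^g)$ with $\deg P_j<n_*$. Discrete Fourier inversion
bounds $|P_j(e^{2\pi iy_k})|$ by the maximum of $|P|$ on these $g$ points.
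Interpolation at the $n_*$ uniformly separated nodes $e^{2\pi iy_k}$ gives
(\ref{sample}).

Let $E_\pm$ be the Taylor polynomials of $e^{\pm t\Phi/\beta}$ of degree
$\lfloor\sqrt g\rfloor$. By Cauchy's estimate their moduli are within a
factor $2$ of those of the exponentials on the closed unit disk. Let $M$ and
$M_i$ be the maxima there of $|\Pi e^{t\Phi/\beta}|$ and
$|\Pi_ie^{t\Phi/\beta}|$. Then $M_i\ge M/2$.

Apply (\ref{sample}) to $\Pi_iE_+$. Given the other eigenvalues, the density
of $x_i$ with respect to $w$ is at most
$g^C|\Pi_ie^{t\Phi/\beta}|^\beta/M_i^\beta\le g^C$. By (\ref{origin}) and a
union bound, with probability at least $1-g^{-10}$ we have (c) and
\[
|\Pi_i(z_i)e^{t\Phi(z_i)/\beta}|\ge g^{-C}M\qquad\text{for all }i .
\]
This event is $\RR$.

Define $r_0<1$ by $(1-r_0)^2/r_0=(2\pi/g)^2$. The partial fraction expansion
\[
\frac{E_-(z)}{\Pi(z)}=\sum_i\frac{E_-(z_i)}{\Pi_i(z_i)(z-z_i)}
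\]
gives $g^{-C}M\le|\Pi e^{t\Phi/\beta}|\le M$ for $|z|\le r_0$. The middle term
equals $1$ at $z=0$, so $1\le M\le g^C$. Since
$\bar V(x)=-\log|\Pi(r_0e^{2\pi ix/g})|$, this proves (a).

The analytic function $\int\log(1-ze^{-2\pi iy/g})\,d\nu_t(y)$ vanishes at
$0$. Its real part is $\log|\Pi e^{t\Phi/\beta}|$, which is $O(\log g)$ for
$|z|\le r_0$. Its derivative is therefore $O(\log g/(r_0-|z|))$, and its
imaginary part is $O(\log^2g)$ on $|z|=r_0^2$. This imaginary part is $-\pi$
times a Poisson average, of width $O(1)$, of the mean-zero primitive $h$ of
$\nu_t$.

Now $h(y)\ge h(x)-C(y-x)$ for $y>x$. So for any constant $L$ there is an
interval of length $2L$ on which $h$ or $-h$ is at least $\sup|h|-CL$. Choose
$L$ so that the Poisson kernel has mass at least $3/4$ on $[-L,L]$. Averaging
about the center of that interval gives
$\frac12\sup|h|-CL\le C\log^2g$, which is (b).
\end{proof}

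\section{The Free Energy}

For an arc $I$ containing $n_I$ eigenvalues, let $\nu_I$ be their counting
measure minus the uniform measure of mass $n_I$ on $I$. We regard $\nu_I$ as
a measure on the line and call its compactly supported primitive $h_I$. Let
$\W^0(\nu_I)$ be its energy with $-\log|x|$ in place of $G$.

\begin{lemma}\label{cut}
Cut the circle at sites into $K\ge1$ arcs with lengths in $[g/2K,2g/K]$, where
$|t|^{1/2}\le K\le2g^{1/4}$. If a configuration satisfies (b) and (c) of
Lemma~\ref{rigid}, with any fixed constants, then
\[
\Big|\W(\nu_t)-\sum_I\W^0(\nu_I)\Big|\le CK\log^5g .
\]
\end{lemma}

\begin{proof}
The measure $\mu=\nu_t-\sum\nu_I$ has density $O(K\log^2g/g)$. In particular
$|h_I|\le C\log^2g$. The Hilbert transform is bounded on $L^2$, so
$\|(G*\mu)'\|_1\le C\sqrt g\,\|\mu\|_2\le CK\log^2g$. Integration by parts
gives
\[
\W(\nu_t)-\W\Big(\sum\nu_I\Big)
=\frac\beta2\int(G*\mu)\,d\Big(\nu_t+\sum\nu_I\Big)=O(K\log^4g).
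\]

It remains to remove the interactions between different arcs and to replace
$G$ by $-\log|\cdot|$ within each arc. We have $G''=d^{-2}$, and the second
derivative of $G(u)+\log|u|$ on the real interval $(-g,g)$ is
$O((g-|u|)^{-2})$. Integrate by parts twice and use
$2|h(x)h(y)|\le h(x)^2+h(y)^2$. Both errors are then bounded by
\[
C\sum_I\int_I\frac{h_I(x)^2}{\operatorname{dist}(x,\partial I)}\,dx .
\]
By (c), $|h_I(x)|\le C\operatorname{dist}(x,\partial I)$ within $g^{-C}$ of
$\partial I$. So the sum is $O(K\log^5g)$.
\end{proof}

\begin{proposition}\label{free}
There is a continuous function $f$ on $(0,\theta_*)$ such that, for
$\theta,\theta'\in\Theta$ and small $\delta\ge|\theta-\theta'|$,
\begin{align}
|\log Z_{N,g}-gf(\theta)|&\le C\log^5g+C|N-\theta g|\log g,\label{f1}\\
|f(\theta)-f(\theta')|&\le C\delta\log^5(1/\delta).\label{f2}
\end{align}
If $N=\theta g+O(1)$, then
\begin{equation}\label{upper}
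\Psi(t)\le g\int_0^1\Big[f\Big(\theta+\frac{t\chi(u)}g\Big)-f(\theta)\Big]du
+C(1+|t|^{1/2})\log^5g .
\end{equation}
\end{proposition}

\begin{proof}
We first show that
\begin{equation}\label{lip}
|\log Z_{N+1,g}-\log Z_{N,g}|\le C\log g .
\end{equation}
The ratio $Z_{N+1,g}/Z_{N,g}$ equals
$(2\pi/g)^{\beta/2}(N+1)^{-1}\E\int|\Pi|^\beta dw$. It is at least $g^{-C}$
by (\ref{sample}), because $|\Pi(0)|=1$. In the model with $N+1$ eigenvalues,
Lemma~\ref{rigid}(a) and Bernstein's inequality show that the polynomial of
the first $N$ is bounded by $g^C$ with probability at least $1/2$. So at
least half of the ratio comes from $\max|\Pi|\le g^C$. This proves
(\ref{lip}).

Next restrict the integral $Z_{N,g}(t)$ to $\RR$, which loses at most a
factor $2$, and cut as in Lemma~\ref{cut}. There are at most $(C\log^2g)^K$
choices of the numbers $n_I$. Close each arc into a circle of length $|I|$,
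using the lemma with $K=1$ and $t=0$. We obtain
\begin{equation}\label{sub}
\log Z_{N,g}(t)\le\sum_I\log Z_{n_I,|I|}+CK\log^5g
\end{equation}
for some integers $n_I$ with
\begin{equation}\label{nI}
n_I=|I|\Big(\rho+\frac{t\chi(x/g)}g\Big)+O(\log^2g)\qquad\text{for all }x\in I .
\end{equation}

Let $L(g)=\log Z_{\lfloor\theta g\rfloor,g}$. For $1/2\le g_1/g_2\le2$ we
claim
\[
|L(g_1+g_2)-L(g_1)-L(g_2)|\le C\log^5(g_1+g_2).
\]
One inequality is (\ref{sub}) with $K=2$ and $t=0$, together with
(\ref{lip}). For the other, open two configurations satisfying
Lemma~\ref{rigid} at the origin and concatenate them. The result again
satisfies (b) and (c), so Lemma~\ref{cut} and (\ref{lip}) apply.

Splitting an integer $k$ repeatedly into nearly equal halves gives
\[
|L(kg)-kL(g)|\le Ck\sum_{i\ge0}2^{-i}\log^5(2^ig)\le Ck\log^5g .
\]
Comparison through $L(gg')$ shows that $L(g)/g$ converges to a limit
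$f(\theta)$, with error $O(\log^5g/g)$. With (\ref{lip}) this is (\ref{f1}).
Taking $g=\lceil1/\delta\rceil$ gives (\ref{f2}).

Finally use (\ref{sub}) with $K=\lceil|t|^{1/2}\rceil+1$. By (\ref{f1}) and
(\ref{nI}),
$\log Z_{n_I,|I|}=\int_If(\theta+t\chi(x/g)/g)\,dx+O(\log^5g)$. Summing over
$I$ and subtracting (\ref{f1}) gives (\ref{upper}).
\end{proof}

\section{Blocks of Small Charge}

Put $H=\log^{22}g$, $\ell=H^2$ and $\Lambda=\log^{1/4}g$. On $\RR$ the
discrepancy of $\nu$ is at most $H$. Cut the circle at sites into
$\lceil g^{1/4}\rceil$ \emph{windows} whose lengths differ by at most one.
Fix an integer $r\ge1$, on which constants may now depend, and let
$R\le\Lambda$ be a large integer.

A site $a$ is \emph{regular} if
\[
|\nu([a,a+u))|,\ |\nu([a-u,a))|\le\Lambda\sqrt u\qquad(0<u\le\ell).
\]
A regular site $b$ is a \emph{donor} if there are integers
$1\le m_1<\dots<m_r\le R$ such that each $b+m_j$ is regular and
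$|\nu([b,b+m_j))|\le R^{-1/3}$. Both properties depend only on the cells
within distance $2\ell$ of the site.

\begin{lemma}\label{donors}
There is an event $\GG\subset\RR$ with $\PP_t(\GG)\ge1-2g^{-10}$ on which a
proportion $1-o(1)$ of the sites of every window are regular, and there are
at least $g/2R$ donors.
\end{lemma}

\begin{proof}
Let $J$ be a window. Write $-\log|x|=-\frac12\log(1+x^2)+v(x)$, where
$v(x)=\frac12\log(1+x^{-2})$ is positive and integrable. If $n_J=O(|J|)$,
Fourier transformation gives
\begin{equation}\label{coer}
\frac2\beta\W^0(\nu_J)=\frac12\int|\xi|e^{-|\xi|}|\hat h_J(\xi)|^2d\xi
+\sum_{\substack{i\ne j\\ x_i,x_j\in J}}v(x_i-x_j)+O(|J|).
\end{equation}

We claim that, for a large constant $C_1$, the probability that $\RR$ holds
and
\begin{equation}\label{local}
\W^0(\nu_J)+\frac12\sum_{x_i\in J}\log\frac1{\|x_i\|}\le C_1|J|
\end{equation}
fails is at most $e^{-|J|}$. Condition on a configuration outside $J$ that is
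compatible with $\RR$. This fixes $n=n_J$, and $n/|J|=\rho+o(1)$.

Consider trial configurations in which the $c$-th cell of $J$ holds
$\lfloor cn/|J|\rfloor-\lfloor(c-1)n/|J|\rfloor\le n_*$ eigenvalues, one in
each of its first few intervals $K_k$. They have measure at least
$e^{-C|J|}$ under $w^{\otimes n}/n!$. They have bounded $h_J$ and uniformly
separated points, so $\W^0(\nu_J)\le C|J|$ by (\ref{coer}). By
Lemma~\ref{cut}, both on $\RR$ and on the trial set, the conditional density
is proportional to $\exp(-\W^0(\nu_J)+o(|J|))$. The integral of
$e^{-\W^0(\nu_J)}$ over the configurations violating (\ref{local}) is at most
\[
\frac{e^{-C_1|J|}}{n!}\Big(\int_J\|x\|^{-1/2}dw\Big)^n\le e^{(C-C_1)|J|},
\]
by (\ref{origin}). This proves the claim. Let $\GG$ be the event that $\RR$
holds and (\ref{local}) holds in every window.

Work on $\GG$, and let $n_c$ be the number of eigenvalues in the cell
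$[c,c+1)$. By (\ref{coer}) and (\ref{local}), each of
\[
\sum_{c\in J}n_c^2,\qquad \sum_{x_i\in J}\log\frac1{\|x_i\|},\qquad
\int\min(|\xi|,1)|\hat h_J|^2d\xi
\]
is $O(|J|)$. For the frequencies $|\xi|\ge1$ in the last integral we used the
bound $C\int_0^1\|h_J(\cdot+u)-h_J\|_2^2\,du\le C\sum_{c\in J}(1+n_c^2)$.
Since $|e^{im\xi}-1|^2\le Cm\min(|\xi|,1)$, it follows that for integers
$1\le m\le2\ell$,
\begin{equation}\label{incr}
\sum_{a:\,[a,a+m)\subset J}\nu([a,a+m))^2\le Cm|J| .
\end{equation}

The sites within $2\ell$ of an end of $J$ are a negligible proportion, and we
ignore them. For $u\le2^j\le2\ell$, the interval $[a,a+u)$ consists of part of
a cell and at most $j+1$ intervals $a+[k2^i,(k+1)2^i)$. By Cauchy--Schwarz
and (\ref{incr}), the average over $a$ of $\sup_{u\le2^j}\nu([a,a+u))^2$ is
at most $C(j+2)^22^j$. The same holds to the left of $a$. So regularity fails
at some $u\in[1,\ell]$ for a proportion $O(\Lambda^{-2}\log^3\ell)=o(1)$ of
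the sites.

Failure at some $u<1$ requires either $n_{a-1}+n_a\ge\sqrt\Lambda$ or an
eigenvalue within $4/\Lambda$ of $a$. Such sites form a proportion
$O(1/\log\Lambda)=o(1)$.

By (\ref{incr}) and Markov's inequality, at least half of all sites $b$ have
the following property: at least $R/2$ of the sites $b+m$, $1\le m\le R$, are
regular and satisfy $|\nu([b,b+m))|\le C\sqrt R$. Divide this range of values
into $O(R^{5/6})$ intervals of length $R^{-1/3}$. For large $R$ one of them
receives $r+1$ of these sites, and the first of them is a donor. Each donor
arises from at most $R$ sites $b$.
\end{proof}

\section{Tunneling of a Fraction of an Eigenvalue}

This section proves the sharp lower bound on the variance.

\begin{proposition}\label{lower}
For every $k$ there is $R_0$ with the following property. Suppose that
$\rho\in\Theta$, $|t|\le\log^{21}g$, $R_0\le R\le\log^{1/4}g$, and
\begin{equation}\label{dio}
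\|m\rho\|\ge e^{-\sqrt{\log g}}\qquad(1\le m\le R).
\end{equation}
Then $\Var_tF\ge\sigma^2-R^{-k}$.
\end{proposition}

It suffices to argue along a sequence of parameters with $R\to\infty$, and
hence $g\to\infty$. The symbol $o(1)$ refers to this sequence.

View a configuration $\omega$ as a cyclic word of $g$ cells. The law $\PP_t$
has density $p\propto e^{-\HH}$, where $\HH=\W(\nu)-tF$, with respect to the
measure $\lambda=w^{\otimes N}/N!$. Since $w$ is periodic, every permutation
of the cells preserves $\lambda$.

A \emph{move} is a triple $s=(a,b,m)$ of two sites with $|a-b|\ge\sqrt g$ and
an integer $1\le m\le R$. Let $A=[a,b)$, taken in the positive direction, let
$B=[b,b+m)$, and let $A'$ be the remaining arc. The permutation $S_s$
translates $A$ by $m$, translates the block $B$ to $[a,a+m)$, and fixes $A'$.
It transports $\nu$ in the same way, since the background is uniform. The
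\emph{charge} of the move is $\eps=\nu(B)$.

Two moves $s=(a,b,m)$ and $s'=(a',b',m')$ are \emph{separated} if
$a,b,a',b'$ are at mutual distances at least $2\sqrt g$, and $a,a'$ are at
distance more than $R$ from the ends of all windows. In that case let $s_*$
be $s$ with its sites carried along by $S_{s'}$, and let $s'_*$ be $s'$ with
its sites carried along by $S_s$. Then
\[
S_{s_*}S_{s'}=S_{s'_*}S_s .
\]
The map $(s,s')\mapsto(s_*,s'_*)$ is injective, because it preserves $m,m'$
and the cyclic order of the four sites, and these determine the
displacements.

\begin{lemma}\label{moves}
Suppose that $\nu$ has discrepancy $O(H)$ and that the moves considered have
charges of modulus at most $R^{-1/3}$.
\begin{enumerate}
\item[(a)] $F(S_s\omega)-F(\omega)=\eps\,[\phi(a/g)-\phi(b/g)]+O(g^{-1+o(1)})$.
\item[(b)] If $\omega\in\RR$ and $a,b,b+m$ are regular, then
$\HH(S_s\omega)-\HH(\omega)=o(\log g)$.
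\item[(c)] If $s,s'$ are separated, with charges $\eps,\eps'$, then
\[
\HH(S_{s_*}S_{s'}\omega)-\HH(S_s\omega)-\HH(S_{s'}\omega)+\HH(\omega)
=\beta\eps\eps'\Gamma+O(g^{-1/3}),
\]
where $\Gamma=G(a-a')-G(a-b')-G(b-a')+G(b-b')$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), write $F=\int\phi(x/g)\,d\nu$. Sliding $A$ changes this by $O(RH/g)$,
by integration by parts. Moving $B$ gives the main term with error
$O(R^2/g)$, since $|\nu|(B)=O(R)$.

For the other parts we use the following consequence of two integrations by
parts. If two arcs are at distance at least $\sqrt g/4$, and a kernel
satisfies $|\mathcal K^{(j)}(u)|\le CR|u|^{-1-j}$ for $j\le2$ at those
distances, then
\begin{equation}\label{far}
\iint \mathcal K(x-y)\,d\nu(x)\,d\nu(y)=O(RH^2/\sqrt g),
\end{equation}
the integral being over the product of the arcs.

\emph{Proof of (b).} Put $D(u)=\min(\Lambda\sqrt u,H)$. An arc of any length
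$u$ with a regular endpoint has $\nu$-mass at most $D(u)$ in modulus. The
self-energies of $A,A',B$ do not change.

Consider the interaction of $A$ with $A'$, and split both arcs at their
midpoints. For the two halves that meet at $a$, and for the two that adjoin
$B$, the kernel changes by $\pm[G(u+u'+m)-G(u+u')]$. Here $u,u'$ are the
distances to the regular endpoints. Integrating by parts from these endpoints
bounds the change by
\[
C\int_0^\infty\!\!\int_0^\infty\frac{m\,D(u)D(u')}{(u+u')^2(m+u+u')}\,du\,du'
\le CR\Lambda^2\log\ell .
\]
The boundary terms at the midpoints, and the other two pairs of halves,
contribute $o(1)$ as in (\ref{far}).

Next consider the block. Let $V_0$ and $V_1$ be the $G$-potentials of
$\nu|_{A\cup A'}$ before and after the move. At a point of the block, in its
respective position, at distance $u$ from the nearer end,
\[
|V_i'|\le C\int_0^\infty\frac{D(u')}{(u+u')^2}\,du'+\frac{CH}g
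\le C\Lambda u^{-1/2}.
\]
The primitive of $\nu|_B-\eps\delta_{b+m/2}$ is at most $\Lambda\sqrt u$ in
modulus. So replacing the block by a point charge $\eps$ at its midpoint
costs $O(R\Lambda^2)$ in either position.

We now compare $V_0(b+m/2)$ with $\bar V(b)$, and $V_1(a+m/2)$ with
$\bar V(a)$. In each case the difference of the kernels on $A\cup A'$ has
derivative $O(m/(1+u)^2)$, where $u$ is the distance to $B$ or to $a$
respectively. Integration by parts bounds its integral by $O(R\Lambda)$. The
block itself contributes $O(R\Lambda)$ to $\bar V(b)$ and $O(1+|\eps|\log g)$
to $\bar V(a)$. Together with (a), these estimates give
\begin{align*}
\HH(S_s\omega)-\HH(\omega)
={}&\eps\,[\beta\bar V(a)-t\phi(a/g)]-\eps\,[\beta\bar V(b)-t\phi(b/g)]\\
&+O(R\Lambda^2\log\ell+\eps^2\log g).
\end{align*}
This is $o(\log g)$, by Lemma~\ref{rigid}(a), $\eps\to0$ and
$R\Lambda^2\le\log^{3/4}g$.

\emph{Proof of (c).} By (a), the term $tF$ contributes $O(g^{-1+o(1)})$. The
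two moves divide the circle into two blocks and four arcs. We take the mixed
difference of $G(x-y)$ for each pair of pieces. It vanishes when $x,y$ lie in
the same piece.

If $x,y$ lie in two of the arcs, it vanishes unless both moves change $x-y$.
In that case each way round the circle from $x$ to $y$ passes a site of each
move. The arcs are then at distance at least $\sqrt g$, and (\ref{far})
applies.

Let $x$ lie in the block of $s$ and $y$ in an arc. We must compare the effect
of $s'$ when this block is at $a$ with its effect when the block is at $b$.
Each effect vanishes unless $a'$ and $b'$ separate $y$ from the position of
the block, and then (\ref{far}) applies. The block of $s'$ is treated in the
same way.

Finally, the two blocks together contribute
$\beta\eps\eps'\Gamma+O(R^3/\sqrt g)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{lower}]
We construct a signed average of moves, and apply Cauchy--Schwarz to its
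density.

\emph{(1). The weights.} Let $\omega\in\GG$. For a regular site $a$ in a
window $J$ put
\[
\kappa(a)=\frac{g^{-1}\int_J\chi(x/g)\,dx}{\#\{\text{regular sites in }J\}},
\]
and put $\kappa=0$ at the other sites. Then $|\kappa|\le C/g$ and
$\sum_a\kappa(a)=0$. Let $G^\flat=\min(G,G(\sqrt g))$. By (\ref{chi}),
\begin{equation}\label{kappa}
\begin{split}
\sum_a\kappa(a)\phi(a/g)&=\sigma^2+O(g^{-1/5}),\\
\beta\sum_{a,a'}\kappa(a)\kappa(a')G^\flat(a-a')&=\sigma^2+O(g^{-1/5}).
\end{split}
\end{equation}
For the second formula, note that $G^\flat$ oscillates by $O(1/j)$ on a pair
of windows $j\ge2$ steps apart, and by $O(\log g)$ on equal or adjacent
windows.

For each donor $b$ take the lexicographically first list $m_1,\dots,m_r$ as in
the definition. Let $\eps_j=\nu([b,b+m_j))$ and
\[
c_j=\frac1{\eps_j}\prod_{i\ne j}\frac{\eps_i}{\eps_i-\eps_j}.
\]
Since $\eps_j\equiv-m_j\rho\pmod1$, condition (\ref{dio}) bounds all
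denominators from below, and $|c_j|\le g^{o(1)}$. The numbers $c_j\eps_j$ are
the Lagrange weights for evaluation at $0$. Hence
\begin{equation}\label{rich}
\sum_jc_j\eps_j^n=\delta_{n,1}\quad(1\le n\le r),\qquad
\Big|\sum_jc_j\eps_j^n\Big|\le(2R^{-1/3})^{n-1}\quad(n>r).
\end{equation}
Indeed, for $n>r$ the sum is $\pm\eps_1\cdots\eps_r$ times the complete
symmetric polynomial of degree $n-1-r$, which has $\binom{n-2}{r-1}$ terms.

Let $n_D$ be the number of donors. For a move $s=(a,b,m)$ put
\[
\gamma(\omega,s)=\kappa(a)\,c_j/n_D
\]
if $\omega\in\GG$, $b$ is a donor and $m=m_j$. Put $\gamma=0$ otherwise. Then
$|\gamma|\le g^{-2+o(1)}$, and there are $g^{2+o(1)}$ moves. By
Lemma~\ref{moves}(b),
\begin{equation}\label{ratio}
\gamma(\omega,s)\ne0\quad\Longrightarrow\quad p(\omega)\le g^{o(1)}p(S_s\omega).
\end{equation}
Define
\[
q(\omega)=\sum_s\gamma(S_s^{-1}\omega,s)\frac{p(S_s^{-1}\omega)}{p(\omega)},
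\qquad\text{so that}\qquad
\E_t[qY]=\E_t\sum_s\gamma(\omega,s)Y(S_s\omega)
\]
for every bounded $Y$.

\emph{(2). The covariance with $F$.} Take $Y=F-\E_tF$, which is $O(H)$ on
$\GG$, and use Lemma~\ref{moves}(a). Adding to the resulting sum the omitted
terms with $|a-b|<\sqrt g$ changes it by $g^{-1/2+o(1)}$. The terms
independent of $a$ then cancel, because $\sum\kappa=0$. By (\ref{kappa}) and
(\ref{rich}),
\begin{equation}\label{signal}
\E_t[q\,(F-\E_tF)]=\sigma^2+O(g^{-1/5}).
\end{equation}

\emph{(3). The second moment.} Expand $\E_tq^2$ as a sum over pairs of moves.
By (\ref{ratio}), each term is at most $g^{-4+o(1)}$ in modulus. All but
$g^{7/2+o(1)}$ pairs are separated. By injectivity, all but $g^{7/2+o(1)}$
pairs are also of the form $(s_*,s'_*)$ with $(s,s')$ separated. The other
pairs contribute $g^{-1/2+o(1)}$.

In the term of $(s_*,s'_*)$, write the integration variable as
$S_{s_*}S_{s'}\omega$. The term becomes
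\[
\int\gamma(S_{s'}\omega,s_*)\,\gamma(S_s\omega,s'_*)\,
\frac{p(S_{s'}\omega)\,p(S_s\omega)}{p(S_{s_*}S_{s'}\omega)}\,d\lambda(\omega).
\]
Where the integrand is nonzero we have $S_s\omega\in\GG$, so $\omega$ has
discrepancy $O(H)$. By Lemma~\ref{moves}(c) the fraction equals
$p(\omega)e^{\beta\eps\eps'\Gamma}(1+O(g^{-1/3}))$. Note that
$e^{\beta\eps\eps'\Gamma}=g^{o(1)}$.

Suppose that $\omega$, $S_s\omega$ and $S_{s'}\omega$ all lie in $\GG$. The
move $s'$ translates the $2\ell$-neighborhoods of $a$ and $b$ rigidly and
keeps $a$ in its window. It changes the number of donors, and the number of
regular sites in each window, by $O(\ell)$. Hence
$\gamma(S_{s'}\omega,s_*)=\gamma(\omega,s)(1+O(g^{-1/2}))$, and likewise with
$s$ and $s'$ exchanged.

The remaining configurations are negligible, both before and after this
replacement. Indeed $\PP_t(\GG^c)\le2g^{-10}$, and (\ref{ratio}) gives
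$\PP_t(\gamma(\omega,s)\ne0,\ S_s\omega\notin\GG)\le g^{-9}$ for each $s$.
Therefore
\begin{equation}\label{second}
\E_tq^2=\E_t\sum_{s,s'\ \rm separated}\gamma(\omega,s)\gamma(\omega,s')\,
e^{\beta\eps\eps'\Gamma}+O(g^{-1/4}).
\end{equation}

Fix $\omega\in\GG$ and the four sites, and sum over $m,m'$. Expanding the
exponential and using (\ref{rich}), we get
\[
\sum_{j,j'}c_jc'_{j'}e^{\beta\eps_j\eps'_{j'}\Gamma}
=\Big(\sum_j c_j\Big)\Big(\sum_{j'} c'_{j'}\Big)+\beta\Gamma
+O\big(R^{-2r/3}e^{|\Gamma|/8}\big).
\]
The factor $e^{|\Gamma|/8}$ is at most the sum of $(g/d)^{1/2}$ over the four
distances in $\Gamma$, so its average over the sites is bounded. The weight
of a quadruple of sites is $O(R^2g^{-4})$. The remainder therefore
contributes $O(R^{2-2r/3})$ to (\ref{second}).

In the first two terms replace $G$ by $G^\flat$, which changes nothing for
separated sites. Then extend the sum to all quadruples, at a cost
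$g^{-1/2+o(1)}$. Since $\sum\kappa=0$, only $\beta G^\flat(a-a')$ survives. By
(\ref{kappa}),
\begin{equation}\label{noise}
\E_tq^2=\sigma^2+O(R^{2-2r/3}+g^{-1/5}).
\end{equation}

By Cauchy--Schwarz, $\Var_tF\ge(\E_t[q(F-\E_tF)])^2/\E_tq^2$. Insert
(\ref{signal}) and (\ref{noise}), and choose $r$ with $2r/3-2>k$.
\end{proof}

\section{The One-Cut Formula}

\begin{proof}[Proof of Theorem~\ref{nopin}]
Suppose that the set of $\theta\in\Theta$ at which the bound fails is not a
finite set of rationals. Then for every $R$ it contains some $\theta$ with
$m\theta\notin\mathbb Z$ for $1\le m\le R$. Far enough along the
corresponding sequence we find $N,g$ for which $R\le\log^{1/4}g$, condition
(\ref{dio}) holds, and $\Var F<(1-\delta)\sigma^2$. For large $R$ this
contradicts Proposition~\ref{lower} with $t=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix $\phi$ and $\Theta$. For large integers $j$ put $\tau_j=j^{20}2^{-j}$ and
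\[
\Xi_j(\theta)=\frac1{\tau_j}\int_0^1
\big[f(\theta+\tau_j\chi(u))+f(\theta-\tau_j\chi(u))-2f(\theta)\big]du .
\]
By (\ref{f2}), $|\Xi_j|\le Cj^5$. Call $\theta$ \emph{$j$-good} if
$\|m\theta\|\ge2e^{-\sqrt{j\log2}}$ for $1\le m\le j$. The other points of
$\Theta$ form a set of measure at most $Cje^{-\sqrt{j\log2}}$.

Let $\theta$ be $j$-good, $2^j\le g<2^{j+1}$ and $N=\theta g+O(1)$. Put
$T=\tau_jg$, so that $j^{20}\le T\le2j^{20}$, and put $\eta=\log^{-25}g$. Apply
Proposition~\ref{lower} with $R=\lfloor\log^{1/4}g\rfloor$ and $k=101$. By
(\ref{Psi}), the function $\widetilde\Psi(t)=\Psi(t)+\eta t^2/2$ is convex on
$[-T,T]$. It vanishes at $0$ together with its derivative, so it is
nonnegative. Convexity and (\ref{upper}) give
\begin{equation}\label{key}
0\le\widetilde\Psi(1)\le\frac{\widetilde\Psi(T)+\widetilde\Psi(-T)}T
\le\Xi_j(\theta)+Cj^{-5}.
\end{equation}
In particular, taking $N=\lfloor\theta g\rfloor$, we have $\Xi_j\ge-Cj^{-5}$ at
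all $j$-good points, with a uniform constant.

Let $\psi\ge0$ be smooth and supported in the interior of $\Theta$. Moving the
second difference from $f$ onto $\psi$ gives $\int\psi\,\Xi_j=O(\tau_j)$.
Hence
\[
\int\psi\,|\Xi_j|=\int\psi\,\Xi_j+2\int\psi\,\Xi_j^-
\le C\big(\tau_j+j^{-5}+j^6e^{-\sqrt{j\log2}}\big).
\]
This is summable in $j$, so $\Xi_j(\theta)\to0$ for almost every
$\theta\in\Theta$. By Borel--Cantelli, almost every $\theta$ is also $j$-good
for all large $j$. At such a point (\ref{key}) gives $\Psi(1)\to0$, which is
(\ref{clt}). Both conditions hold, for every $\phi$, if $\theta$ is
Diophantine and $f$ is differentiable at $\theta$.

Now let $\Theta$ exhaust $(0,\theta_*)$, and let $\phi$ run through the
countably many trigonometric polynomials with coefficients in
$\mathbb Q+i\mathbb Q$. On polynomials of a given degree, $\log\E e^F$ is a
convex function of $\phi$. Convergence on a dense set therefore implies
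locally uniform convergence everywhere. Convergence of the Laplace transforms
gives the statement about the traces.
\end{proof}

\section{Conclusion}

With a fixed number of gaps only whole eigenvalues tunnel, and the smoothed
correlators remember the arithmetic of $N$. When a fixed cell is repeated
$g$ times and $N$ is proportional to $g$, the charges $k-mN/g$ tunnel as well.
At almost every filling they restore the one-cut formula exactly, for every
$\beta$ and however strong the walls are. For this class of models, that
answers the question raised in \cite{D}.

We have not identified the null set in Theorem~\ref{main}. It contains the
integers for the unitary Penner model, and it can contain a Diophantine
number only where $f$ is not differentiable. At a rational filling with
denominator $q$ the smallest charge is $1/q$. Comparing its energy with its
entropy suggests that the one-cut formula holds for $\beta<2q^2$, but we have
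not proved this. Theorem~\ref{nopin} gives the finiteness of the set of pinned
fillings, in each compact range, that this prediction implies. The case of an
additional macroscopic potential, in which the filling varies along the
spectrum, also remains open.

\begin{thebibliography}{99}
\bibitem{AS} S. Armstrong and S. Serfaty, Ann. Probab. {\bf 49} (2021) 46.
\bibitem{AL} S. Aubry and P. Y. Le Daeron, Physica D {\bf 8} (1983) 381.
\bibitem{BB} P. Bak and R. Bruinsma, Phys. Rev. Lett. {\bf 49} (1982) 249.
\bibitem{Be} C. W. J. Beenakker, Phys. Rev. Lett. {\bf 70} (1993) 1155.
\bibitem{Bl} H.-P. Blatt, J. Approx. Theory {\bf 69} (1992) 250.
\bibitem{BDE} G. Bonnet, F. David and B. Eynard, J. Phys. A {\bf 33} (2000) 6739.
\bibitem{BGG} A. Borodin, V. Gorin and A. Guionnet, Publ. Math. IH\'ES {\bf 125} (2017) 1.
\bibitem{BGG2} G. Borot, V. Gorin and A. Guionnet, \emph{Macroscopic asymptotics in discrete beta-ensembles and random tilings}, arXiv:2601.16377.
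\bibitem{BG} G. Borot and A. Guionnet, \emph{Asymptotic expansion of $\beta$ matrix models in the multi-cut regime}, arXiv:1303.1045.
\bibitem{BD} E. Br\'ezin and N. Deo, Phys. Rev. E {\bf 59} (1999) 3901.
\bibitem{BZ} E. Br\'ezin and A. Zee, Nucl. Phys. B {\bf 402} (1993) 613.
\bibitem{CR} D. G. Chapman and H. Robbins, Ann. Math. Statist. {\bf 22} (1951) 581.
\bibitem{D} N. Deo, \emph{Chiral Random Matrix Models: A Novel Intermediate Asymptotic Regime}, arXiv preprint (August 2002).
\bibitem{FZ} J. Fr\"ohlich and B. Zegarlinski, J. Stat. Phys. {\bf 63} (1991) 455.
\bibitem{Ga} C. Garban, \emph{Invisibility of the integers for the discrete Gaussian chain via a Caffarelli--Silvestre extension of the discrete fractional Laplacian}, arXiv:2312.04536.
\bibitem{Hu} J. Hubbard, Phys. Rev. B {\bf 17} (1978) 494.
\bibitem{J88} K. Johansson, Bull. Sci. Math. {\bf 112} (1988) 257.
\bibitem{J98} K. Johansson, Duke Math. J. {\bf 91} (1998) 151.
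\bibitem{K} J.-P. Kahane, Ann. Sci. Math. Qu\'ebec {\bf 9} (1985) 105.
\bibitem{NS} O. Narayan and B. S. Shastry, \emph{The 2-d Coulomb gas on a 1-d lattice}, arXiv:cond-mat/9812067.
\bibitem{Sc} A. Schmid, Phys. Rev. Lett. {\bf 51} (1983) 1506.
\bibitem{Se} S. Serfaty, Ann. Inst. H. Poincar\'e Probab. Statist. {\bf 59} (2023) 1074.
\bibitem{Sh} M. Shcherbina, J. Stat. Phys. {\bf 151} (2013) 1004.
\bibitem{She} S. Sheffield, \emph{Random Surfaces}, Ast\'erisque {\bf 304} (2005).
\bibitem{Si} B. Simon, \emph{Orthogonal Polynomials on the Unit Circle, Part 1} (AMS, 2005).
\bibitem{To} V. Totik, Acta Math. {\bf 170} (1993) 1.
\end{thebibliography}

\end{document}
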